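\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ahi}{\overline\alpha}
\newcommand{\alo}{\underline\alpha}
\newcommand{\bhi}{\overline\beta}
\newcommand{\blo}{\underline\beta}

\begin{document}
\title{Coalition Speeds: Deterministic Clusters and an Exact Cohesion Threshold for Saturated Monotone Consensus Networks under Ergodic Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biased sensors and actuators make a consensus network drift, and saturation can tear it into clusters. This paper determines the outcome for scalar first-order agents with continuous non-decreasing actuation and sensing maps, when links may be one-way and both links and maps follow a stationary ergodic process. No reciprocity, connectivity, or mixing is assumed. If the velocity field grows at most linearly, with an integrable constant, a single margin decides the collective behavior. The spread of the states grows linearly when the margin is negative, and time-averaged velocities align when it is non-negative. Every initial spread is absorbed at a linear rate into a stationary bound exactly when it is positive. Suppose further that speeds have an integrable bound and that each agent has either bounded sensors, or a bounded actuator and sensors with affine asymptotes. Then every agent has a deterministic time-averaged velocity, independent of the initial state, and the whole motion has a deterministic large-scale limit. This follows from an ergodic theorem for saturating nonexpansive flows that holds in every finite-dimensional norm. With bounded sensors, each velocity is both a max--min and a min--max of coalition speeds. Examples show that averaging the network can predict the wrong outcome, and that velocities need not exist without the saturation hypotheses.
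\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obotic} teams run consensus protocols with sensors that are biased and limited in range, with actuators that saturate, and over links that fail. Xu, Morella Violeta, and Garc\'ia de Marina \cite{xu} model the first two imperfections by shifted monotone functions. On a fixed bidirectional graph, they prove velocity alignment under compatible actuation ranges, and velocity clustering when the two sensors of each edge have comparable sensitivities. Their clustering theorem does not identify the clusters in advance, and they leave general saturated sensing and one-way or time-varying graphs as future work.

For unshifted couplings, time-varying consensus is governed by connectivity \cite{moreau,hendrickx,tahbaz}. With shifts and saturation it becomes a contest of finite forces, which has been solved under symmetry of the interactions \cite{aeyels,aeyelstv}. For Brownian particles with order-dependent drifts, the large-scale limit is identified in \cite{jourdain} for two particles, for rank-based drifts, and under a stability condition. Without symmetry, the available structure is nonexpansiveness in the maximum norm. A single nonexpansive map has a mean velocity vector if it is piecewise affine \cite{kohlberg} or definable in an o-minimal structure \cite{bolte}, but not in general \cite{keane}. For ergodic compositions, subadditivity gives the largest and smallest velocities of order-preserving systems \cite{vincent}. General ergodic theorems give the whole vector in uniformly convex norms \cite{margulis}, and the growth of one functional in other norms \cite{gouezel}. The max-plus linear case is treated in \cite{merlet}. These results do not determine the motion of every agent in a non-reciprocal switching network.

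This paper does so for saturated networks. The basic object is a coalition of agents that runs infinitely far ahead of, or behind, all the others. Related boundary problems appear in Lins' criterion for eigenvectors of a single order-preserving map \cite{lins}, which is the deterministic antecedent of our margin, and in queueing stability \cite{borst}. Our cohesion estimate uses Loynes' construction \cite{loynes}. Localizing a system far from the origin goes back to the induced chains of \cite{malyshev}, and subadditivity along invariant directions is used for Markov queues in \cite{dupuis}. The new point in our ergodic theorem is that nonexpansiveness forces all large-scale limits to coincide. No recurrence or stationary regime of the relative states is needed, so critical cases are included.

For monotone networks under stationary ergodic switching, the contributions are the following.
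\begin{itemize}
\item[1)] Under linear growth, one margin gives necessary and sufficient conditions for alignment and for cohesion, the exact splitting speed, and the exact tolerance to vertical actuator shifts.
\item[2)] Saturating nonexpansive flows with integrably bounded speed have a deterministic large-scale limit in every norm. In particular, each agent of a saturated network has a deterministic mean velocity.
\item[3)] With bounded sensors, these velocities obey a max--min formula with two-sided finite-horizon bounds. For finitely many saturated modes switched at integer times, periodic signals determine the worst case over all signals.
\item[4)] Closed forms are obtained for saturated actuation with network outages and for reciprocal saturated sensing.
\end{itemize}

Sections~\ref{sec:not}--\ref{sec:model} set up the notation, the objective, and the model. Section~\ref{sec:margin} treats the margin and Section~\ref{sec:vel} the velocities. Closed forms, examples, and conclusions follow in Sections~\ref{sec:closed}--\ref{sec:concl}.

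\section{Notation}\label{sec:not}

The agents form the set $\V=\{1,\dots,N\}$, $N\ge2$. A \emph{coalition} is a nonempty set $S\subseteq\V$, and a \emph{cut} is a coalition other than $\V$. We write $S^c$ for the complement, $\one_S$ for the indicator vector, $\one=\one_\V$, and $x_S$ for the subvector indexed by $S$. Vector inequalities are entrywise. The \emph{spread} of $x$ is $\osc x:=\max x-\min x$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm. We set $r^+:=\max\{r,0\}$, and $\sat$ is the projection of $\R$ onto $[-1,1]$. The lower right Dini derivative is $D_+$. A continuous function with $D_+\le0$ throughout an interval is non-increasing there.

\begin{assumption}\label{a:erg}
\textit{Ergodic Switching -} The environment at time $t\in\R$ is $\theta_t\omega$, where $(\theta_t)$ is a jointly measurable, ergodic, measure-preserving flow on a standard probability space.
\end{assumption}

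This covers stationary irreducible finite Markov chains, periodic schedules with a uniformly random time origin, and ergodic processes with arbitrarily long memory. For a random variable $m$, we abbreviate $\int_s^tm(\theta_\tau\omega)\,d\tau$ by $\int_s^tm$. Besides Birkhoff's theorem we use the following result.

\begin{lemma}\label{l:king}
\textit{Subadditive Ergodic Theorem \cite{kingman} -} Under Assumption~\ref{a:erg}, let $c_{s,t}(\omega)=c_{0,t-s}(\theta_s\omega)$ satisfy $c_{s,u}\le c_{s,t}+c_{t,u}$ and $|c_{s,t}|\le\int_s^tm$ for $s\le t\le u$, with $m$ integrable. Then $c_{0,t}/t\to\inf_{T>0}\E c_{0,T}/T$ almost surely and in $L^1$.
\end{lemma}

\section{Switching protocols and paper's objective}\label{sec:obj}

We combine the two channels of \cite{xu} and let both depend on the environment:
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x&=g(\theta_t\omega,x),\\
g_i(\omega,x)&=F_i\Big(\omega,-\sum_{j\ne i}\psi_{ij}(\omega,x_i-x_j)\Big).
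\end{aligned}
\end{equation}
Here $F_i$ is the actuation map of agent $i$, and $\psi_{ij}$ is the map through which $i$ senses $j$. An absent link has $\psi_{ij}(\omega,\cdot)\equiv0$. No relation between $\psi_{ij}$ and $\psi_{ji}$ is imposed.

Under persistent switching $\dot x(t)$ generally has no limit. We therefore study the \emph{mean velocities} $\lim_{t\to\infty}x_i(t)/t$, and make no claim about instantaneous velocities. Agents with equal mean velocities form a \emph{cluster}. The network is \emph{aligned} if there is a constant $c$ such that, almost surely, every solution satisfies $x(t)/t\to c\one$. It is \emph{cohesive at rate} $\delta>0$ if there is an almost surely finite random variable $\rho$ such that, almost surely, every solution satisfies
\begin{equation}\label{eq:coh}
\osc x(t)\le\big(\osc x(0)-\delta t\big)^++\rho(\theta_t\omega),\quad t\ge0.
\end{equation}
The law of the last term does not depend on $t$, so relative states then stay bounded in probability. Our objective is to characterize both properties and to find the clusters when alignment fails.

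\section{Shifted actuation and sensing under switching}\label{sec:model}

\subsection{Requirements on the shift functions}

\begin{assumption}\label{a:mon}
\textit{Monotone Shifts of Linear Growth -} The maps $F_i$ and $\psi_{ij}$ are measurable in $\omega$, and continuous and non-decreasing in their real argument. Moreover, $\|g(\omega,x)\|\le m(\omega)(1+\osc x)$ for a finite integrable $m$.
\end{assumption}

Linear, deadzone, one-sided, and saturated maps are all admitted. The next assumption is needed only for individual velocities.

\begin{assumption}\label{a:sat}
\textit{Saturated Network -} We have $\|g(\omega,x)\|\le m(\omega)$, and for each $\omega$ and $i$ one of the following holds:
\begin{enumerate}[(a)]
\item all the maps $\psi_{ij}(\omega,\cdot)$ are bounded;
\item $F_i(\omega,\cdot)$ is bounded, and each $\psi_{ij}(\omega,\cdot)$ has an affine asymptote at $+\infty$ and one at $-\infty$.
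\end{enumerate}
\end{assumption}

The slopes, the offsets, and the speed of approach to the asymptotes may all depend on $\omega$.

\subsection{Comparison of solutions}

A field $g$ is \emph{dissipative} for a norm if
\[
\|x-y\|\le\|x-y-\lambda(g(\omega,x)-g(\omega,y))\|
\]
for all $\omega,x,y$ and $\lambda>0$. Solutions are understood in the sense of Carath\'eodory. They exist globally whenever $m(\theta_t\omega)$ is locally integrable in $t$, and we discard the invariant null set where it is not.

\begin{lemma}\label{l:comp}
\textit{Comparison -} Let $\dot x=g(\theta_t\omega,x)$ and $\dot y=g(\theta_t\omega,y)+e(t)$, with $e$ locally integrable.
\begin{enumerate}[(i)]
\item If $g$ is dissipative for a norm, then $\frac d{dt}\|y-x\|\le\|e\|$ almost everywhere in that norm.
\item Under Assumption~\ref{a:mon}, $g$ is dissipative for the maximum norm. For almost every $t$, $\frac d{dt}\max(y-x)\le e_i$ for every index $i$ attaining the maximum, and symmetrically for the minimum.
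\end{enumerate}
\end{lemma}

See Appendix~\ref{app:comp} for the proof. Solutions are thus unique forward in time and define nonexpansive maps $\Phi_{s,t}:x(s)\mapsto x(t)$. For \eqref{eq:net}, these maps preserve order and commute with adding multiples of $\one$. Taking $y\equiv0$ in part (i) gives
\begin{equation}\label{eq:basic}
\|\Phi_{s,t}0\|\le\int_s^tm,\qquad\osc\Phi_{s,t}x\le\osc x+2\int_s^tm.
\end{equation}
The substitution $x\mapsto-x$ preserves the form of \eqref{eq:net} and all assumptions. Arguments by symmetry refer to it.

\section{Alignment and cohesion}\label{sec:margin}

\subsection{Coalition speeds}

For a coalition $S$, define the monotone limits
\[
\begin{aligned}
a^S(t)&:=\lim_{R\to\infty}\big(\Phi_{0,t}(-R\one_{S^c})\big)_S,\\
b^S(t)&:=\lim_{R\to\infty}\big(\Phi_{0,t}(R\one_{S^c})\big)_S,
\end{aligned}
\]
whose entries may be infinite. They describe $S$ running \emph{ahead} of and \emph{behind} the other agents. Order preservation gives
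\begin{equation}\label{eq:sand}
a^S(t)\le(\Phi_{0,t}0)_S\le b^S(t).
\end{equation}
The \emph{coalition speeds} are the almost sure limits
\[
\begin{aligned}
\ahi(S)&:=\lim\tfrac1t\max a^S(t),&\alo(S)&:=\lim\tfrac1t\min a^S(t),\\
\bhi(S)&:=\lim\tfrac1t\max b^S(t),&\blo(S)&:=\lim\tfrac1t\min b^S(t).
\end{aligned}
\]

\begin{lemma}\label{l:coal}
\textit{Existence of Coalition Speeds -} Let Assumptions~\ref{a:erg} and \ref{a:mon} hold.
\begin{enumerate}[(i)]
\item The entries of $\Phi_{0,t}(-R\one_{S^c})$ outside $S$ tend to $-\infty$ as $R\to\infty$, uniformly for bounded $t$. The limit $\ahi(S)$ exists and is a constant in $[-\infty,\infty)$. For every $L\ge0$, $\max\{t^{-1}\max a^S(t),-L\}$ also converges in $L^1$.
\item If Assumption~\ref{a:sat} also holds, $a^S$ is the solution from the origin of the network on $S$ with field
\begin{equation}\label{eq:coal}
g_i^S=F_i\Big(-\!\!\sum_{j\in S\setminus\{i\}}\!\!\psi_{ij}(x_i-x_j)-\sum_{j\notin S}\psi_{ij}(+\infty)\Big),
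\end{equation}
which again satisfies Assumptions~\ref{a:mon} and \ref{a:sat}. Moreover, $\alo(S)$ exists and equals $\sup_{T>0}\E\min a^S(T)/T$.
\end{enumerate}
The symmetric statements hold for $b^S$, $\blo$, and $\bhi$.
\end{lemma}

The proof is in Appendix~\ref{app:coal}. The \emph{cohesion margin} is the least rate at which the rear closes on the front across a cut:
\begin{equation}\label{eq:mu}
\mu:=\min_{S\text{ a cut}}\big[\blo(S^c)-\ahi(S)\big]\in(-\infty,\infty].
\end{equation}
For saturated networks, it involves only networks with fewer than $N$ agents.

\subsection{Margin analysis}

\begin{theorem}\label{t:margin}
\textit{Exact Cohesion Threshold -} Consider \eqref{eq:net} under Assumptions~\ref{a:erg} and \ref{a:mon}.
\begin{enumerate}[(i)]
\item Almost surely, every solution satisfies $\osc x(t)/t\to(-\mu)^+$. The network is aligned if and only if $\mu\ge0$.
\item The network is cohesive at every positive rate $\delta<\mu$ and at no positive rate $\delta>\mu$.
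\item Let $\kappa\ge0$. The network with actuation maps $F_i+d_i$ is aligned for every $d\in\R^N$ with $\osc d\le\kappa$ if and only if $\kappa\le\mu$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(One-step estimate) Fix any real $\delta<\mu$. For $T,R>0$, let
\[
Z:=\max_{S\text{ a cut}}\big[\max\Phi_{0,T}(-R\one_{S^c})-\min\Phi_{0,T}(R\one_S)\big].
\]
The bracket equals $\osc\Phi_{0,T}(R\one_S)-R$, so $-R\le Z\le2\int_0^Tm$. By Lemma~\ref{l:coal}(i), as $R\to\infty$, $Z$ decreases to
\[
Z_\infty(T):=\max_{S\text{ a cut}}\big[\max a^S(T)-\min b^{S^c}(T)\big].
\]
Truncate $\max a^S(T)$ and $-\min b^{S^c}(T)$ from below at $-LT$, use their $L^1$ convergence, and let $L\to\infty$. This gives $\limsup_T\E Z_\infty(T)/T\le-\mu$. The map $\theta_T$ is ergodic for all but countably many $T$ \cite{pugh}. By monotone convergence, we can fix such a $T$, and then $R$, with $\E Z<-\delta T$.

Given $x$, put $D=\max\{\osc x,2R\}$ and $c=(\max x+\min x)/2$. Choose a cut with $x_i\ge c$ on $S$ and $x_i\le c$ on $S^c$. Then
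\[
(c-\tfrac D2)\one+R\one_S\le x\le(c+\tfrac D2)\one-R\one_{S^c}.
\]
Applying $\Phi_{0,T}$ yields
\begin{equation}\label{eq:lind}
\osc\Phi_{0,T}x\le\max\{\osc x,2R\}+Z.
\end{equation}
With $Z_j=Z(\theta_{\tau+jT}\omega)$, iteration bounds $\osc x(\tau+nT)$ by
\begin{equation}\label{eq:iter}
\max\Big\{\osc x(\tau)+\sum_{j=0}^{n-1}Z_j,\ \ 2R+\max_{0\le k\le n}\sum_{j=k}^{n-1}Z_j\Big\}.
\end{equation}

(Splitting speed) Let $\overline v=\ahi(\V)$ and $\underline v=\blo(\V)$, which are finite by \eqref{eq:basic}. By nonexpansiveness they are the growth rates of $\max x(t)$ and $\min x(t)$ for every solution. Birkhoff's theorem in \eqref{eq:iter}, with $\tau=0$, gives $\overline v-\underline v\le(\E Z/T)^+\le(-\delta)^+$. Let $\delta\uparrow\mu$. Conversely, \eqref{eq:sand} gives $\overline v\ge\ahi(S)$ and $\underline v\le\blo(S^c)$ for every cut. Hence $\overline v-\underline v=(-\mu)^+$, which proves (i).

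(Cohesion) Let $0<\delta<\mu$, and define
\[
\rho:=2R+\sup_{k\ge0}\Big[\sum_{j=1}^kZ\circ\theta_{-jT}+2\!\int_{-(k+1)T}^{-kT}\!m+\delta(k+1)T\Big].
\]
The bracket divided by $k$ tends to $\E Z+\delta T<0$, so $\rho$ is almost surely finite. Write $t=\tau+nT$ with $0\le\tau<T$. By \eqref{eq:basic}, $\osc x(\tau)\le\osc x(0)+2\int_{t-(n+1)T}^{t-nT}m$. The first term in \eqref{eq:iter} is therefore at most $\osc x(0)-\delta t+\rho(\theta_t\omega)$. The second is at most $\rho(\theta_t\omega)$. This proves \eqref{eq:coh}.

Now let $\delta>\mu^+$, and let $S$ attain \eqref{eq:mu}. The solution from $\delta n\one_S$ satisfies
\[
\osc x(n)\ge\delta n+\max a^S(n)-\min b^{S^c}(n),
\]
and the right side is $(\delta-\mu)n+o(n)$. Then \eqref{eq:coh} would force $\rho(\theta_n\omega)\to\infty$ almost surely, which is impossible for finite variables with a common law. This proves (ii).

(Vertical shifts) By Lemma~\ref{l:comp}(ii), adding $d$ changes each entry of a solution at time $t$ by an amount between $t\min d$ and $t\max d$. The new margin is thus at least $\mu-\osc d$, which gives sufficiency in (iii).

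For necessity, let $\kappa>\mu$ and $d=\kappa\one_S$, with $S$ attaining \eqref{eq:mu}. Let $y$ solve the shifted network from $R\one_S$, and let $x$ solve the original one from $R'\one_S$. By Lemma~\ref{l:coal}(i), for large $R'$ we have $x_j>y_j$ on $[0,t]$ for all $j\in S$. A positive maximum of $y-x$ can then occur only where $d_i=0$, so Lemma~\ref{l:comp}(ii) gives $y\le x$. Hence the shift does not increase $b^{S^c}(t)$. The symmetric argument for $d-\kappa\one$, which vanishes on $S$, shows that the shift increases $a^S(t)$ by at least $\kappa t$. The new margin is at most $\mu-\kappa<0$.
\end{IEEEproof}

When $\mu=0$, the spread is $o(t)$ and \eqref{eq:coh} fails. The theorem does not decide whether an individual solution is then bounded in probability.

\section{Cluster velocities under saturation}\label{sec:vel}

\subsection{Saturating fields}

Let $f:\R^N\to\R^N$ and $p\in\R^N$. A map $f^p$ is the \emph{localization} of $f$ at $p$ if
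\begin{equation}\label{eq:loc}
\Delta_\varepsilon:=\sup_{r\ge1/\varepsilon,\ \|y\|\le\varepsilon r}\|f(rp+y)-f^p(y)\|\xrightarrow[\varepsilon\to0]{}0.
\end{equation}
In that case $f^p(y)=\lim_{r\to\infty}f(rp+y)$, so $f^p$ is invariant under translations along $p$. We call $f$ \emph{saturating} if it belongs to a family of bounded continuous maps that contains a localization of each of its members at every $p$. Localizations of saturating maps are saturating.

\begin{lemma}\label{l:sat}
\textit{Networks Are Saturating -} Under Assumptions~\ref{a:mon} and \ref{a:sat}, each map $g(\omega,\cdot)$ is saturating.
\end{lemma}

The proof is in Appendix~\ref{app:sat}.

\subsection{Large-scale analysis}

The next theorem uses neither the network form nor order preservation. For a random field, $g^p$ denotes the localization taken for each $\omega$.

\begin{theorem}\label{t:erg}
\textit{Deterministic Large-Scale Motion -} Let Assumption~\ref{a:erg} hold, and let $\|\cdot\|$ be any norm on $\R^N$. Let $g(\omega,x)$ be measurable in $\omega$, dissipative and saturating in $x$, and bounded in norm by an integrable $m(\omega)$. Then there are a deterministic nonexpansive semigroup $(\Sigma_t)_{t\ge0}$ and a deterministic vector $v(g)$ such that, almost surely,
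\begin{equation}\label{eq:scal}
r^{-1}\Phi_{rs,rt}(r\xi)\longrightarrow\Sigma_{t-s}\xi\quad\text{as }r\to\infty,
\end{equation}
uniformly for bounded $\xi$ and bounded $0\le s\le t$. Moreover, $\Sigma_t0=tv(g)$, so every solution satisfies $x(t)/t\to v(g)$. The path $X(t)=\Sigma_t\xi$ is the unique continuous path from $\xi$ whose right derivative at every $t$ is $v(g^{X(t)})$.
\end{theorem}

\begin{IEEEproof}
Let $K$ be the largest subspace such that $g(\omega,x+k)=g(\omega,x)$ for all $\omega$, $x$, and $k\in K$. We use downward induction on $\dim K$. For $p\notin K$, the field $g^p$ inherits the hypotheses and is invariant along $K+\R p$. The theorem therefore holds for $g^p$. If $K=\R^N$ there is no such $p$, so the argument below also covers the base case.

(Limit evolutions) Almost surely, $r^{-1}\int_0^{rt}m\to t\,\E m$ locally uniformly in $t$. The rescaled maps in \eqref{eq:scal} are nonexpansive and move each point by at most $r^{-1}\int_{rs}^{rt}m$. By the Arzel\`a--Ascoli theorem, every sequence $r\to\infty$ has a subsequence along which they converge locally uniformly in $(s,t,\xi)$. Each limit $\Psi$ is continuous and nonexpansive, satisfies $\Psi_{s,u}=\Psi_{t,u}\Psi_{s,t}$, and commutes with translations in $K$. A \emph{limit path} is a curve $X(t)=\Psi_{s,s+t}\xi$. If $X$ is a limit path, so are $X+k$ for $k\in K$ and $X(\lambda\,\cdot)/\lambda$ for $\lambda>0$. We must show that a limit path depends only on its starting point, and not on $\omega$, $s$, or the subsequence.

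(Motion outside $K$) Fix $p\notin K$ and $\eta>0$. The error \eqref{eq:loc} for $g(\omega,\cdot)$ is at most $2m(\omega)$, so some $\varepsilon>0$ has $\E\Delta_\varepsilon\le\eta$. Choose $h=h(p,\eta)\in(0,\eta)$ with $h\,\E m<\varepsilon$.

Let $x$ start from $rp$ at time $rs$. For large $r$, the curve $y=x-rp$ satisfies $\|y\|\le\varepsilon r$ on $[rs,r(s+h)]$. There it solves the system with field $g^p$ up to an error of norm at most $\Delta_\varepsilon(\theta_t\omega)$. Apply Lemma~\ref{l:comp}(i), Birkhoff's theorem for $\Delta_\varepsilon$, and the induction hypothesis. On an event of probability one depending only on $(p,\eta)$, every limit satisfies
\begin{equation}\label{eq:local}
\|\Psi_{s,s+h'}p-p-h'v(g^p)\|\le\eta h'
\end{equation}
for all $s\ge0$ and $0\le h'\le h$.

(A common event) For each $\eta=1/n$, countably many of the open balls with centers $p\notin K$ and radii $\eta h(p,\eta)$ cover $\R^N\setminus K$. Let $\Omega_0$ be the intersection of the corresponding events, over all $n$, and of the event in the first step.

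We shrink $\Omega_0$ once more. For $k\in K$, the process $\|\Phi_{s,t}0-(t-s)k\|$ is subadditive, because $\Phi$ is nonexpansive and commutes with translation along $k$. Apply Lemma~\ref{l:king} on a countable dense subset of $K$, and use Lipschitz dependence on $k$. We may then assume that, on $\Omega_0$,
\begin{equation}\label{eq:gamma}
\|t^{-1}\Phi_{0,t}0-k\|\to\gamma(k)\quad\text{for all }k\in K,
\end{equation}
with $\gamma$ deterministic. The set $\Omega_0$ has probability one, and from now on all limits come from points of it.

(Comparing different limits) Let $X(t)=\Psi_{s,s+t}\xi$ and $Y(t)=\Psi'_{s',s'+t}\xi'$ be limit paths, possibly for different $\omega$. Suppose that $q=X(t)\notin K$. For each $\eta=1/n$, pick a selected ball containing $q$, with center $p$ and step $h<\eta$. By \eqref{eq:local} and nonexpansiveness, both $X(t+h)$ and $\Psi'_{s'+t,s'+t+h}q$ lie within $2\eta h$ of $p+hv(g^p)$. Therefore
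\[
\|X(t+h)-Y(t+h)\|\le4\eta h+\|X(t)-Y(t)\|.
\]
Since $X$ and $Y$ can be exchanged, we obtain
\begin{equation}\label{eq:dini}
D_+\|X-Y\|(t)\le0\quad\text{unless }X(t),Y(t)\in K.
\end{equation}

(Paths from the origin) Let $X(0)=Y(0)=0$, and let $\varphi(t)$ be the distance from $X(t)-Y(t)$ to $K$. Suppose $\varphi(t)>0$, and let $k\in K$ attain this distance. The points $X(t)$ and $Y(t)+k$ are not both in $K$, so \eqref{eq:dini} gives $D_+\varphi(t)\le0$. Since $\varphi(0)=0$, it follows that $\varphi\equiv0$. Thus all limit paths from the origin agree modulo $K$. Taking $Y=X(\lambda\,\cdot)/\lambda$ gives $X(\lambda t)-\lambda X(t)\in K$. Only two cases remain.

In the first case, all limit paths from the origin avoid $K$ for all $t>0$. They coincide by \eqref{eq:dini}, and invariance under scaling shows that the common path is $tv$ for some vector $v$.

In the second case, all of them stay in $K$. Take one limit $\Psi$ and put $v=\Psi_{0,1}0\in K$. Along the subsequence defining $\Psi$, \eqref{eq:gamma} gives $\gamma(v)=0$. As $\gamma$ is deterministic, every limit satisfies $\Psi_{0,t}0=tv$. Since $sv\in K$,
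\[
\Psi_{s,t}0=\Psi_{s,t}(sv)-sv=(t-s)v.
\]

(Conclusion) In both cases, every limit satisfies $\Psi_{s,s+h}q=q+hv$ for $q\in K$. Hence the inequality in \eqref{eq:dini} holds without exception, and limit paths with the same starting point coincide. All limits are therefore one family $\Psi_{s,t}=\Sigma_{t-s}$, which proves \eqref{eq:scal} with $v(g):=v$.

We have $\Sigma_hp=p+hv(g^p)+o(h)$, by \eqref{eq:local} if $p\notin K$ and because $g^p=g$ if $p\in K$. Finally, any continuous path $Y$ with these right derivatives satisfies $Y(t+h)=\Sigma_hY(t)+o(h)$. Thus $D_+\|Y(t)-\Sigma_t\xi\|\le0$, which gives uniqueness.
\end{IEEEproof}

\subsection{The velocity formula}

\begin{theorem}\label{t:form}
\textit{Cluster Velocities -} Consider \eqref{eq:net} under Assumptions~\ref{a:erg}--\ref{a:sat}.
\begin{enumerate}[(i)]
\item The limit \eqref{eq:scal} holds. In particular, there is a deterministic $v$ such that, almost surely, every solution satisfies $x(t)/t\to v$.
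\item We have $\max v=\max_S\alo(S)$ and $\min v=\min_S\bhi(S)$, over all coalitions. With $A$ and $B$ ranging over disjoint coalitions,
\begin{equation}\label{eq:mu2}
\mu=\min_{A,B}\big[\bhi(B)-\alo(A)\big].
\end{equation}
\item If all sensing maps are bounded, then for every agent
\begin{equation}\label{eq:minmax}
v_i=\max_{S\ni i}\alo(S)=\min_{S\ni i}\bhi(S).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Combine Theorem~\ref{t:erg} with Lemmas~\ref{l:comp} and \ref{l:sat}.

(ii) By \eqref{eq:sand}, $\alo(S)\le v_i\le\bhi(S)$ whenever $i\in S$. We show by induction on the number of agents that some coalition has $\alo(S)=\max v$. If $\max v=\min v$, as for a single agent, take $S=\V$. Otherwise Theorem~\ref{t:margin}(i) gives a cut with
\[
\max v-\min v=\ahi(S)-\blo(S^c).
\]
Since $\ahi(S)\le\max v$ and $\blo(S^c)\ge\min v$, we get $\ahi(S)=\max v$. By \eqref{eq:coal}, a coalition $A\subseteq S$ running ahead in the network $g^S$ has field $g^A$. The induction hypothesis for $g^S$ thus gives $A$ with $\alo(A)=\max v$. The formula for $\min v$ is symmetric.

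Applying these formulas to the coalition networks gives
\begin{equation}\label{eq:sub}
\ahi(S)=\max_{A\subseteq S}\alo(A),\qquad\blo(S)=\min_{B\subseteq S}\bhi(B).
\end{equation}
Substitution in \eqref{eq:mu} yields \eqref{eq:mu2}.

(iii) Take $S=\{j:v_j\ge v_i\}$ and $x(t)=\Phi_{0,t}0$. Let $e_R(\omega)$ be the supremum of $\|g_S(\omega,y)-g^S(\omega,y_S)\|$ over all $y$ with $y_j-y_l\ge R$ for $j\in S$, $l\notin S$. The sensors have finite limits, and each $F_j$ is uniformly continuous on bounded sets. Hence $e_R\to0$ as $R\to\infty$, and $\E e_R\to0$ because $e_R\le2m$.

By (i), $x(t)$ eventually satisfies these gap conditions for each integer $R$. Lemma~\ref{l:comp}(i) and Birkhoff's theorem give $\limsup_t\|x_S(t)-a^S(t)\|/t\le\E e_R$. Consequently
\begin{equation}\label{eq:level}
a^S(t)/t\to v_S,
\end{equation}
so $\alo(S)=v_i$. With the inequalities at the start of (ii), this proves the first equality in \eqref{eq:minmax}. The second is symmetric.
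\end{IEEEproof}

\begin{remark}
\textit{Predicting the Motion -} With bounded sensors, Lemma~\ref{l:coal}(ii) and \eqref{eq:minmax} give, for every horizon $T>0$,
\[
\max_{S\ni i}\frac{\E\min a^S(T)}T\le v_i\le\min_{S\ni i}\frac{\E\max b^S(T)}T,
\]
and both sides tend to $v_i$ as $T\to\infty$. Moreover, $g^p$ is the network in which each sensor with $p_i\ne p_j$ is frozen at its corresponding saturation level. It depends only on the ordering of the entries of $p$. The large-scale motion, including its mergers and splits, therefore uses finitely many velocity vectors, each given by \eqref{eq:minmax}.
\end{remark}

Formula \eqref{eq:mu2} also controls switching signals that have no statistics at all. The following result is an analogue of the Berger--Wang formula for matrix products \cite{berger}.

\begin{corollary}\label{c:per}
\textit{Periodic Signals Determine the Worst Case -} Consider finitely many fixed networks satisfying Assumptions~\ref{a:mon} and \ref{a:sat}, switched at integer times. Let $\mu_*$ be the infimum of the margins of periodic signals. For every real $\delta<\mu_*$, inequality \eqref{eq:coh} holds with one constant $\rho$ for all switching signals and all solutions. In particular, if some signal gives $\limsup_t\osc x(t)/t>0$, then a periodic signal does.
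\end{corollary}

\begin{IEEEproof}
Fix disjoint coalitions $A,B$ and a word of $n$ modes, and repeat the word periodically. Since $\max b^B-\min a^A$ is subadditive, \eqref{eq:mu2} for this signal gives
\[
\max b^B(n)-\min a^A(n)\ge n\mu_*.
\]
Every ergodic law on mode sequences satisfies Assumption~\ref{a:erg} after a uniform random shift of the time origin in $[0,1)$, which changes no growth rate. By the last inequality and \eqref{eq:mu2}, its margin is at least $\mu_*$.

For a continuous subadditive sequence $c_n$ over a continuous map of a compact metric space, $\lim\max c_n/n$ is the supremum of $\lim\E c_n/n$ over ergodic laws \cite{schreiber}. Apply this to $c_n=\max a^S(n)-\min b^{S^c}(n)$ for each cut. For a large integer $T$, it gives $Z_\infty(T)<-\delta T$ for all words of length $T$. These words are finitely many, so one $R$ gives $Z\le-\delta T$ for all of them. The claim follows from \eqref{eq:iter}, using \eqref{eq:basic} between multiples of $T$.
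\end{IEEEproof}

\section{Closed-form cases}\label{sec:closed}

Assumption~\ref{a:erg} is in force throughout this section.

\begin{proposition}\label{p:out}
\textit{Shifted Actuation with Outages -} Let the $F_i$ be fixed, continuous, non-decreasing, and bounded, with infima $\underline r_i$ and suprema $\overline r_i$. Suppose that sensing is ideal, $\psi_{ij}(s)=s$, over a fixed strongly connected directed graph during a fraction $q$ of the time, and that all links are absent otherwise. Then
\[
\mu=\min_{i\ne j}\big[q(\overline r_j-\underline r_i)+(1-q)(F_j(0)-F_i(0))\big].
\]
\end{proposition}

\begin{IEEEproof}
Every cut $A$ contains an agent $i$ that senses an outsider. In \eqref{eq:coal}, its mean velocity is $q\underline r_i+(1-q)F_i(0)=\alo(\{i\})$. Hence $\alo(A)\le\alo(\{i\})$. The symmetric statement holds for $\bhi(B)$, so singletons attain the minimum in \eqref{eq:mu2}.
\end{IEEEproof}

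For $q=1$ and non-constant actuators, $\mu>0$ says that the ranges share an interval of positive length. This is the compatibility condition of \cite{xu}.

\begin{proposition}\label{p:rec}
\textit{Reciprocal Saturated Sensing -} Under Assumption~\ref{a:mon}, let $F_i(\omega,u)=u+d_i(\omega)$ and $\psi_{ji}(\omega,s)=-\psi_{ij}(\omega,-s)$, with $d_i$ and $\sup_s|\psi_{ij}|$ finite and integrable. Put
\[
f(S):=\E\Big[\sum_{i\in S}d_i-\sum_{i\in S,\,j\notin S}\psi_{ij}(+\infty)\Big].
\]
Then $v$ has the least Euclidean norm among all $w$ with $\one_S^\top w\ge f(S)$ for every $S$ and $\one^\top w=f(\V)$. Over disjoint coalitions,
\[
\mu=\min_{A,B}\Big[\frac{f(\V)-f(B^c)}{|B|}-\frac{f(A)}{|A|}\Big].
\]
\end{proposition}

\begin{IEEEproof}
Internal links cancel when velocities are summed over a coalition. Thus $v$ satisfies the constraints, and the entries of $a^S(t)/t$ have a sum tending to $f(S)$. By \eqref{eq:level}, the constraint is tight on each superlevel set of $v$. The vector $v$ is a multiple of $\one$ plus a non-negative combination of the indicators of these sets. Hence $v^\top(w-v)\ge0$ for every feasible $w$, which proves minimality.

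Next, $\alo(A)\le f(A)/|A|\le\ahi(A)$. With \eqref{eq:sub}, this gives $\ahi(S)=\max_{A\subseteq S}f(A)/|A|$. Symmetrically, the entries of $b^B(t)/t$ have a sum tending to $f(\V)-f(B^c)$. Substitute in \eqref{eq:mu}.
\end{IEEEproof}

This $v$ is a minimum-norm base in the sense of \cite{fujishige}, and the proposition is an ergodic counterpart of the symmetric clustering laws in \cite{aeyels,aeyelstv}. In both propositions only averages matter. The next section shows that this is special.

\section{Examples}\label{sec:ex}

The first example shows that the switching rate alone can break a network. Let $\sigma(t)\in\{-1,1\}$ be a stationary Markov chain that flips at rate $\nu>0$. When $\sigma=1$, let
\[
\dot x_1=-1-4\sat(x_1-x_2),\qquad\dot x_2=1,
\]
and exchange the roles of agents 1 and 2 when $\sigma=-1$. A third agent always obeys $\dot x_3=-\frac12\sat(x_3-x_1)$. The averaged network has no bias and reaches static consensus.

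Starting from the origin, $z=x_1-x_2$ stays in $[-\frac12,\frac12]$, where $\dot z=-2\sigma-4z$ and $\dot x_1+\dot x_2=-4\sigma z$. Since $\frac d{dt}\E[\sigma z]=-2-(4+2\nu)\E[\sigma z]$, the pair has mean velocity $c=2/(2+\nu)$. In \eqref{eq:mu}, the cuts $\{1,2\}$ and $\{3\}$ contribute $\frac12-c$ and $\frac12+c$, and each of the other four contributes $\frac52$. Therefore
\[
\mu=\frac{\nu-2}{2(\nu+2)},\qquad v=\big(c,\,c,\,\min\{c,\tfrac12\}\big).
\]
The network is cohesive for $\nu>2$ and loses agent 3 at a linear rate for $\nu<2$, although its distribution at each instant is the same for all $\nu$.

The other two examples have leaders $x_1=t$ and $x_2=-t$, and show that neither part of Assumption~\ref{a:sat} can be omitted. First let $\dot x_3=x_1-x_3$ and $\dot x_3=x_2-x_3$ on alternate unit intervals. All maps are affine, but the speed is unbounded. Suppose that $x_3(t)/t\to c$. The increment of $x_3$ over a unit interval is then $o(t)$, whereas integration gives $(\pm1-c)t+o(t)$ in the two modes. Hence agent 3 has no mean velocity.

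Finally, in the spirit of \cite{keane}, take no switching, $F_3=\sat$, and $\psi_{31}(s)=s$. For $t\ge1$, put $z(t)=\frac t{10}\sin\log t$ and define
\[
\psi_{32}(t+z(t)):=t-z(t)-\dot z(t).
\]
Since $|\dot z|,|\ddot z|\le0.15$, this is a continuous increasing map on $[1,\infty)$, which we extend by a constant. Then $x_3=z$ is a solution for $t\ge1$, and $x_3(t)/t$ oscillates. Speeds are bounded here, but $\psi_{32}$ has no affine asymptote at $+\infty$. Theorem~\ref{t:margin} applies to both examples.

\section{Conclusion}\label{sec:concl}

For monotone networks of linear growth under stationary ergodic switching, the margin \eqref{eq:mu} decides alignment and cohesion. Under Assumption~\ref{a:sat}, randomness disappears from the large-scale motion, and with bounded sensors the clusters and their mean velocities are given by \eqref{eq:minmax}. One-way links and simultaneous shifts in both channels are covered throughout. Convergence rates under mixing assumptions, the size of the spread at zero margin, and higher-order agents are not addressed here.

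\appendices

\section{Proof of Lemma~\ref{l:comp}}\label{app:comp}

(i) Let $z=y-x$. Where $z$ and $\|z\|$ are differentiable,
\[
\frac d{dt}\|z\|=\lim_{\lambda\downarrow0}\frac{\|z\|-\|z-\lambda\dot z\|}\lambda.
\]
Dissipativity gives $\|z-\lambda\dot z\|\ge\|z\|-\lambda\|e\|$, which proves the claim.

(ii) We use the maximum principle as in \cite{xu}. If $i$ maximizes $y_i-x_i$, then $y_i-y_j\ge x_i-x_j$ for all $j$. Monotonicity of both channels gives
\begin{equation}\label{eq:mp}
g_i(\omega,y)\le g_i(\omega,x).
\end{equation}
The reverse inequality holds at a minimizing index. Using an index with $|y_i-x_i|=\|y-x\|$ gives dissipativity. At almost every time, the derivative of $\max(y-x)$ equals that of each entry attaining it, and \eqref{eq:mp} bounds this derivative by $e_i$. \hfill$\square$

\section{Proof of Lemma~\ref{l:coal}}\label{app:coal}

(i) Let $x(\tau)=\Phi_{0,\tau}(-R\one_{S^c})$ and $M=\int_0^tm$. By \eqref{eq:basic}, $x\le M\one$ on $[0,t]$. For $j\notin S$, put $q=M-x_j\ge0$. The index $j$ maximizes $x-(M\one-q\one_{\{j\}})$, so \eqref{eq:mp} and linear growth give $\dot x_j\le m(1+q)$. Hence $1+q\ge(1+R)e^{-M}$ on $[0,t]$, which proves the first claim.

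Let $c_{s,t}$ be $\max a^S(t-s)$ evaluated at $\theta_s\omega$. Take a real $c>c_{s,t}$ and any $R'$. By the first claim, for large $R$,
\[
\Phi_{s,t}(-R\one_{S^c})\le c\one-R'\one_{S^c}.
\]
Apply $\Phi_{t,u}$, and let $R\to\infty$, then $R'\to\infty$, then $c\downarrow c_{s,t}$. This gives $c_{s,u}\le c_{s,t}+c_{t,u}$. The truncation $\max\{c_{s,t},-L(t-s)\}$ is also subadditive, and its modulus is at most $\int_s^t(m+L)$. Lemma~\ref{l:king} applies to it for every $L$, which gives the remaining claims.

(ii) The field \eqref{eq:coal} has the form \eqref{eq:net}, with each $F_i$ shifted horizontally or replaced by the constant $F_i(-\infty)$. The latter happens only in case (b), where this constant is finite. The field therefore inherits both assumptions. As the outside states tend to $-\infty$, $g_S$ decreases to the continuous field $g^S$, locally uniformly in $x_S$ by Dini's theorem. The solution $x$ above stays within $M$ of its initial state. Lemma~\ref{l:comp}(i) and dominated convergence thus identify $a^S$ with the solution for $g^S$. Its flow preserves order and commutes with constants, so $-\min a^S$ is subadditive, and Lemma~\ref{l:king} completes the proof. \hfill$\square$

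\section{Proof of Lemma~\ref{l:sat}}\label{app:sat}

Consider the family of maps $G\circ H$, where $G$ is continuous on $[-\infty,\infty]^k$ with values in $\R^N$, and $H:\R^N\to\R^k$ is continuous and linear on each of finitely many polyhedral cones covering $\R^N$. For each $p$ there is $\varepsilon_0>0$ such that
\[
H(rp+y)=rH(p)+H'(p;y)\quad\text{if }\|y\|\le\varepsilon_0r.
\]
The directional derivative $H'(p;\cdot)$ is a map of the same type as $H$. In the region of \eqref{eq:loc}, the entries with $H_l(p)\ne0$ tend uniformly to $\pm\infty$ as $\varepsilon\to0$, and the others equal $H_l'(p;y)$. Let $G^p$ be $G$ with the former arguments frozen at their limits. Since $G$ is uniformly continuous on the compact cube, $G^p\circ H'(p;\cdot)$ is the localization at $p$. It belongs to the family, so all members are saturating.

It remains to write $g(\omega,\cdot)$ in this form. Let $H$ list all differences $x_i-x_j$, which suffices for agents of type (a). For an agent of type (b), write $\psi_{ij}=h_{ij}+\tilde\psi_{ij}$, where $h_{ij}$ is linear on each half-line and $\tilde\psi_{ij}$ has finite limits at $\pm\infty$. Add $\zeta_i=\sum_jh_{ij}(x_i-x_j)$ to the list. Then $g_i=F_i(-\zeta_i-\sum_j\tilde\psi_{ij}(x_i-x_j))$ extends continuously to the cube, because $F_i$ is bounded and monotone. \hfill$\square$

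\end{document}
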